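# The Value of a Warm Start: Optimal Round Complexity for the Gaussian MaxCut Semidefinite Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable solvers for semidefinite programs are often started from a state saved on a smaller instance. We determine how much any such state can save on the MaxCut relaxation with Gaussian weights, counting rounds of block matrix–vector products. Suppose that a fraction $s\le 1/2$ of the $n$ vertices is new. The warm start may be any $b$-bit function of the old instance, and each round may contain $w$ products, subject to $(b+n)w=o(n^2)$. As $n\to\infty$, the number of rounds necessary and sufficient for objective error $\varepsilon n$ is

$$\frac{2}{\sqrt\varepsilon}\arctan\frac{1-\sqrt{1-s}}{\sqrt\varepsilon}+O(1),$$

compared with $\pi/\sqrt\varepsilon+O(1)$ from a cold start. A warm start therefore gains more than a constant factor exactly when $s\ll\sqrt\varepsilon$, and it never saves more than $4/s$ rounds. For a graph that grows on any fixed, known schedule, we determine the optimal error within a factor of 9. With equal batches of $sn$ vertices and $t$ rounds per batch, this error has order $(s/t)\log(1+1/(st))$.

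## 1 Introduction

Large semidefinite programs (SDPs) are commonly solved by methods that access the cost matrix only through its products with a few vectors. Spectral bundle methods [14, 12] and conditional gradient methods with sketching [23] work this way. In many applications the instance also changes over time, and one would like to reuse the work already done.

Angell and McCallum [2] designed their solver USBS for this purpose. In their MaxCut experiments they solve the relaxation on 99% of the vertices and use the result to initialize the full problem. This usually helps, but not always, and their convergence theorem does not quantify the benefit. Their work raises three questions. How much can a warm start save? Would storing something else save more? What happens when warm starts are repeated?

A convergence bound for one solver cannot settle these questions. Such a bound typically depends on the distance from the initial point to a solution, whereas a saved state need not be a point. It could contain eigenvectors, a sketch, a preconditioner, or a table of answers to anticipated updates. A lower bound must allow for all of these.

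**Contributions.** We answer the three questions for MaxCut with signed Gaussian weights. Cost is measured in rounds of block matrix–vector products.

- We find the round complexity after one update to within two rounds, as $n\to\infty$ (Theorem 3.1 and Corollary 3.2). The lower bound covers every randomized solver of block width $w$ with every $b$-bit warm start, provided $(b+n)w=o(n^2)$.
- We match this bound by a three-term recurrence. Its warm start is one matrix with $k$ columns, where $k$ does not depend on $n$. No larger state in the permitted range is more than two rounds better.
- For every fixed arrival schedule known to the solver, we find the optimal error within a factor of 9 (Theorem 4.1). Equal batches incur a logarithmic factor that is absent after a single update (Theorem 4.2).

The main step shows that an arbitrary warm start can be replaced, in the analysis, by knowledge of the old matrix on a small subspace.

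## 2 Preliminaries

### 2.1 The Gaussian MaxCut SDP

Let $W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, with $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$. For edge weights $-W_{ij}$, the Goemans–Williamson relaxation [13] is equivalent to

$$\max\ \langle W,X\rangle\quad\text{s.t.}\quad \operatorname{diag}(X)=\mathbf 1,\quad X\succeq0. \tag{P}$$

Its optimal value is $(2+o(1))n$ [16], so we measure error by

$$\operatorname{gap}(X):=2-\langle W,X\rangle/n .$$

For $V\in\mathbb R^{n\times k}$, let $\widehat V$ be obtained by scaling each row to unit length. Then $\widehat V\widehat V^\top$ is feasible for (P). The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 2.2 Solvers and Warm Starts

A *schedule* is a sequence $0\le p_0\le p_1\le\dots\le p_T=1$ with $p_1>0$. At time $\tau$ the first $p_\tau n$ vertices are present; we ignore rounding to integers. Let $P_\tau$ be the projector onto those coordinates, and set

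$$W_\tau:=P_\tau WP_\tau,\qquad \delta_\tau:=p_\tau-p_{\tau-1}.$$

In round $\tau=1,\dots,T$, a *solver of width $w$* chooses $Q\in\mathbb R^{n\times w}$ with $P_\tau Q=Q$ and receives $W_\tau Q$ exactly. It may use unlimited computation, memory and randomness. After round $T$ it outputs $X\succeq0$ with $\operatorname{tr}X=n$. Our lower bounds thus also cover infeasible iterates, while our algorithms return feasible points.

We study two settings.

1. **Single update.** Here $p_0=1-s$ and $p_1=\dots=p_t=1$. Before round 1, the solver receives a *warm start* of $b$ bits. This is an arbitrary measurable function of $W_0$ and the solver's random seed.
2. **Growing graph.** Here $p_0=0$, and the solver knows the schedule in advance. It keeps whatever it wishes from one round to the next.

For (P), the dual slack matrix differs from $\pm W$ by a known diagonal matrix. Each Lanczos step inside USBS, or inside the method of [23], therefore costs one round. A finite-precision copy of a dual iterate, bundle and sketch is an admissible warm start.

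## 3 Optimal Warm Starting

Put $\rho:=\sqrt{1-s}$. The answer is governed by the $(t+1)\times(t+1)$ matrix

$$J_t:=\begin{pmatrix}2\rho&\sqrt s&&&\\ \sqrt s&0&1&&\\ &1&0&\ddots&\\ &&\ddots&\ddots&1\\ &&&1&0\end{pmatrix},\qquad \lambda_t:=\lambda_{\max}(J_t).$$

The first coordinate represents a leading eigenvector of the old instance, whose eigenvalue is about $2\rho$. The new vertices couple to it with strength $\sqrt s$. Each further round supplies one more coordinate.

### 3.1 The Algorithm

Algorithm 1 is a block Lanczos recurrence with predetermined coefficients. Step 4 combines $Q_0$ and $Q_1$ so that old and new rows have the same average squared length. This is how the diagonal constraints enter, and it costs one round.

**Algorithm 1: Warm-started recurrence.** The parameters are $s$, $t$ and $k$.

1. Using only $W_0$, draw $\Omega\in\mathbb R^{n\times k}$ with independent $N(0,1/k)$ entries. Set $Z_{-1}=0$, $Z_0=P_0\Omega/\rho$ and $Z_{j+1}=W_0Z_j/\rho-Z_{j-1}$.
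2. With $L=\lceil\sqrt k\rceil$, save the following matrix to $O(\log n)$ bits per entry:
$$Q_0=\sqrt{\tfrac{2}{L+1}}\sum_{j=1}^{L}\sin\!\big(\tfrac{\pi j}{L+1}\big)Z_{j-1}.$$
3. After the update, compute $Q_1,\dots,Q_t$ from
$$Q_1=(I-P_0)WQ_0/\sqrt s,\qquad Q_2=WQ_1-\sqrt s\,Q_0,\qquad Q_{j+1}=WQ_j-Q_{j-1}\quad(j\ge2).$$
4. Let $(h_0,\dots,h_{t-1})$ be a unit leading eigenvector of $J_{t-1}$. Return $\widehat V\widehat V^\top$ in factored form, where
$$V=h_0(\rho Q_0+\sqrt s\,Q_1)+\sum_{j=2}^{t}h_{j-1}Q_j .$$

The sums can be accumulated as their terms are generated, so only a constant number of $n\times k$ matrices is stored.

### 3.2 Round Complexity

**Theorem 3.1.** *Let $0<s\le1/2$ and $t\ge1$.*

*(a) Every $t$-round solver of width $w$ with a $b$-bit warm start satisfies*

$$\mathbb E\operatorname{gap}(X)\ \ge\ 2-\lambda_t-Ct^2\Big(\frac{(b+n)w}{n^2}\Big)^{1/12}.$$

*(b) For fixed $s,t,k$, Algorithm 1 has width $k$, uses $b=O(nk\log n)$ bits, and satisfies*

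$$\limsup_{n\to\infty}\mathbb E\operatorname{gap}(X)\le\Big(\sqrt{2-\lambda_{t-1}}+7/\sqrt k\Big)^2 .$$

Let $R(\varepsilon,s)$ be the least $t\ge1$ for which some sequence of $t$-round solvers with $(b+n)w=o(n^2)$ achieves $\limsup_n\mathbb E\operatorname{gap}(X)\le\varepsilon$. Define $R_{\rm cold}(\varepsilon)$ in the same way with $b=0$.

**Corollary 3.2.** *Let $0<s\le1/2$ and $0<\varepsilon<1$. Define $\varphi\in(0,\pi/3)$ by $2\cos\varphi=2-\varepsilon$, and put*

$$t_\star:=\frac2\varphi\arctan\frac{\cos\varphi-\rho}{\sin\varphi}=\frac2{\sqrt\varepsilon}\arctan\frac{1-\rho}{\sqrt\varepsilon}+O(1).$$

*Then*

$$t_\star\le R(\varepsilon,s)\le t_\star+2,\qquad \frac\pi\varphi-2\le R_{\rm cold}(\varepsilon)\le\frac\pi\varphi-1,\qquad R_{\rm cold}(\varepsilon)-R(\varepsilon,s)\le\frac4s .$$

In particular, $R(\varepsilon,s)$ has order $1+\min\{s/\varepsilon,\ 1/\sqrt\varepsilon\}$. Taking $k=O(1/\varepsilon)$ in Algorithm 1 attains this order. Theorem 3.1 is proved in Appendices B and C, and the corollary in Appendix A.

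**Idea of the lower bound.** Without a warm start, every new query meets fresh Gaussian randomness. A warm start destroys this property, because it can point to exceptional directions such as eigenvectors. However, each exceptional observation has probability $e^{-\Omega(n)}$, so $b$ bits can account for only $O(b/n)$ of them.

We simulate the solver on many independent updates of the same old instance. Whenever a simulation finds something exceptional, we absorb its queries into a subspace $U$. Few absorptions occur, and all remaining simulations behave typically outside $U$. A second family of probes shows that no vector in $U$ is a better starting point than a leading eigenvector of $W_0$.

## 4 Repeated Warm Starts

Fix a schedule with $p_0=0$. For nonnegative $a_1,\dots,a_{T+1}$, write

$$A_\tau:=\sum_{\sigma\le\tau}a_\sigma,\qquad \nu_\tau:=p_\tau a_\tau+\delta_\tau A_{\tau-1}=p_\tau A_\tau-p_{\tau-1}A_{\tau-1}.$$

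Define

$$g(p):=\min_{a\ge0,\ A_{T+1}=1}\Big\{a_1+a_{T+1}+\sum_{\tau=1}^T\big(\sqrt{a_{\tau+1}}-\sqrt{\nu_\tau}\big)^2\Big\}. \tag{1}$$

One should think of $a_{\tau+1}$ as the part of the output's squared norm that is built in round $\tau$. The quantity $\nu_\tau$ is the squared norm of the new information revealed in that round.

Lemma A.1 gives step sizes $m_1\ge\dots\ge m_T>0$ that depend only on the schedule.

**Algorithm 2: Growing graph.** Draw $\Omega$ as in Algorithm 1. Set $V_1=P_1\Omega$ and $V_0=F_0=O_1=0$. For $\tau=1,\dots,T$, compute

$$\begin{aligned}
F_\tau&=W_\tau V_\tau-O_\tau,\\
V_{\tau+1}&=V_\tau+m_\tau(F_\tau-F_{\tau-1}),\\
O_{\tau+1}&=O_\tau+m_\tau(p_\tau V_\tau-p_{\tau-1}V_{\tau-1}).
\end{aligned}$$

Return $\widehat V_{T+1}\widehat V_{T+1}^\top$ in factored form.

**Theorem 4.1.** *Fix a schedule with $p_0=0$.*

*(a) Every solver of width $w$ satisfies $\mathbb E\operatorname{gap}(X)\ge g(p)-C(T^5w/n)^{1/3}$.*

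*(b) For fixed $k$, Algorithm 2 has width $k$, stores $O(nk+T)$ numbers, and satisfies*

$$\limsup_{n\to\infty}\mathbb E\operatorname{gap}(X)\le9\big(\sqrt{g(p)}+1/\sqrt k\big)^2 .$$

*If $p_1=1$, then $g(p)=2-2\cos(\pi/(T+2))$, and the bound improves to $(\sqrt{g(p)}+3/\sqrt k)^2$.*

**Theorem 4.2.** *Let $1/s\ge2$ be an integer. Suppose the graph arrives in $1/s$ equal batches with $t$ rounds per batch, so that $p_\tau=s\lceil\tau/t\rceil$ and $T=t/s$. Then*

$$c\,\frac st\log\Big(1+\frac1{st}\Big)\le g(p)\le C\,\frac st\log\Big(1+\frac1{st}\Big).$$

The proofs are in Appendices B–D.

When $st\le1$, a single update can be repaired to error $O(s/t)$; see (4). A stream is worse by a logarithmic factor. Informally, the batch that arrived $i$ batches ago still contributes error of order $s/(it)$, and these contributions form a harmonic sum. With one round per batch, the optimal error has order $(\log T)/T$. The same $T$ rounds on the complete instance give order $1/T^2$.

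## 5 The 99% Warm Start

Table 1 evaluates Corollary 3.2 at $s=0.01$, the fraction of vertices withheld in [2].

**Table 1: Optimal number of rounds as $n\to\infty$.**

| $\varepsilon$ | Cold start | Best warm start |
|---|---|---|
| $10^{-2}$ | 30 | 1 or 2 |
| $10^{-3}$ | 98 | 9 or 10 |
| $10^{-4}$ | 313 | 93 or 94 |
| $10^{-6}$ | 3140 | 2748 or 2749 |

The gain is large at moderate accuracy and fades once $\varepsilon$ falls below $s^2$. The saving never exceeds 400 rounds. The experiments in [2] use sparse graphs and a different error normalization, so the table does not predict their running times.

## 6 Related Work

**Warm starts.** Existing guarantees usually bound the work in terms of the size of a perturbation or the error of a prediction. Examples are [22] for interior point methods and [11] for combinatorial algorithms. The rates for spectral bundle methods in [12, 2] concern particular solvers. We know of no earlier SDP lower bound that allows an arbitrary bounded-size function of the old instance as the warm start.

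**Matrix–vector lower bounds.** Adaptive queries to random matrices are studied in [19, 7, 8]. The reduction to block Krylov methods in [8] and the orthogonalization argument in [17] are close in spirit to Lemma B.3. We regard the cold-start bound as essentially known. Gaussian conditioning along an iteration comes from [6, 4], and Algorithm 2 is a linear form of incremental approximate message passing [15].

**Preprocessing.** Replacing arbitrary advice by a few fixed oracle values is the presampling idea of Unruh [20], developed further in [10]. Testing one advice string on many instances is also used in [9]. Appendix B adapts these ideas to exact real matrix–vector queries. The chain probes used there are what give the sharp constant.

**Random SDPs and minors.** Montanari and Sen [16] determine the leading optimal value of (P). Recent work [5, 18] studies properties of the optimum of random SDPs, including its rank. Bao et al. [3] find a decorrelation transition for the leading eigenvectors of nested Wigner minors. Our results concern the query cost of reaching a given objective value.

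## 7 Conclusion

For Gaussian MaxCut and solvers with $(b+n)w=o(n^2)$, the benefit of a warm start is governed by $s/\sqrt\varepsilon$. A state with a constant number of columns is optimal to within two rounds, and repeated small updates cost an additional logarithmic factor.

The lower bounds hold at finite $n$. The upper bounds are asymptotic and are proved only for Gaussian weights. We do not know whether the condition on $(b+n)w$ can be relaxed to $b=o(n^2)$ and $w=o(n)$, and we have not optimized the factor 9 in Theorem 4.1.

## A Derivations

### A.1 Step Sizes for a Growing Graph

Given $m_1,\dots,m_T$, put $m_{T+1}=S_{T+1}=0$ and

$$S_\sigma:=p_\sigma m_\sigma+\sum_{\tau=\sigma+1}^T\delta_\tau m_\tau\qquad(1\le\sigma\le T).$$

**Lemma A.1.** *There are $m_1\ge\dots\ge m_T>0$ such that every $a\ge0$ satisfies*

$$\sum_{\tau=1}^T\Big(\frac{a_{\tau+1}}{m_\tau}+m_\tau\nu_\tau\Big)=(2-g(p))\,A_{T+1}. \tag{2}$$

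*Proof.* For a parameter $z>0$, define $m_{\sig-1}$ backwards by $m_{\sigma-1}=1/(z-S_\sigma)$ for $\sigma=T+1,\dots,2$. Call $z$ admissible if $z>S_\sigma$ for all $\sigma\ge1$. The admissible values form an open half-line, on which each $m_\sigma$ decreases with $z$.

Since $S_\sigma-S_{\sigma+1}=p_\sigma(m_\sigma-m_{\sigma+1})$, backward induction gives $m_1\ge\dots\ge m_T$. Also $m_1\le S_1/p_1<z/p_1$. Hence all $m_\sigma$ stay bounded as $z$ decreases to the endpoint of the half-line. At that endpoint we therefore have

$$S_1=z,\qquad 1/m_{\sigma-1}+S_\sigma=z\quad(2\le\sigma\le T+1).$$

These are the coefficients of $a_1,\dots,a_{T+1}$ on the left of (2), so that side equals $zA_{T+1}$.

It remains to identify $z$. Since $\sum_\tau\nu_\tau=A_T$, the objective in (1) equals $2-2\sum_\tau\sqrt{a_{\tau+1}\nu_\tau}$. By the arithmetic–geometric mean inequality, this is at least $2-z$. Equality holds for the normalized solution of $a_{\tau+1}=m_\tau^2\nu_\tau$ with $a_1>0$. Thus $g(p)=2-z$. ∎

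If $p_1=1$, then $\nu_\tau=a_\tau$, and (1) is the smallest Dirichlet eigenvalue of a path with $T+1$ vertices. This equals $2-2\cos(\pi/(T+2))$.

### A.2 The Matrix $J_t$

With $\psi_{t+1}=0$ and $t\ge1$, direct expansion gives

$$\psi^\top(2I-J_t)\psi=(1-\rho)^2\psi_0^2+(\sqrt s\,\psi_0-\psi_1)^2+\sum_{j=1}^t(\psi_j-\psi_{j+1})^2 . \tag{3}$$

Thus $\lambda_t<2$. Testing $J_{t-1}$ with $\psi_0=1$ and $\psi_j=\sqrt s(1-j/t)$ also gives, for every $t\ge1$,

$$2-\lambda_{t-1}\le s^2+s/t . \tag{4}$$

**Lemma A.2.** *For $t\ge1$ and $z=\lambda_t$, there are $1/\rho\ge m_0\ge\dots\ge m_t>m_{t+1}=0$ such that*

$$2\rho+sm_1=z,\qquad 1/m_{\sigma-1}+m_\sigma=z\quad(1\le\sigma\le t+1).$$

*Proof.* Let $\psi$ be the positive leading eigenvector of $J_t$. Put $m_1=\psi_1/(\sqrt s\,\psi_0)$ and $m_j=\psi_j/\psi_{j-1}$ for $j\ge2$. The eigenvalue equations give all the stated identities except the one for $\sigma=1$.

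Using $m_1=(z-2\rho)/s$ and $z\le2$, we get

$$z-m_1-\rho=\rho(1+\rho^2-z\rho)/s>0 .$$

So $m_0:=1/(z-m_1)$ lies in $(0,1/\rho)$. Monotonicity follows by backward induction. ∎

### A.3 Proof of Corollary 3.2

Let $z=2\cos\varphi$, $\theta=\arg(e^{i\varphi}-\rho)\in(0,\pi)$ and $D_j=\det(zI-J_j)$. With $D_{-1}:=s$, we have $D_{j+1}=zD_j-D_{j-1}$. Checking $j=-1$ and $j=0$ therefore yields

$$D_j\sin\varphi=|e^{i\varphi}-\rho|^2\sin(j\varphi+2\theta).$$

By Sylvester's criterion, $\lambda_t<z$ if and only if $t\varphi+2\theta<\pi$. This is the condition $t<t_\star$, because $t_\star=(\pi-2\theta)/\varphi$. By continuity in $\varphi$, $t>t_\star$ implies $\lambda_t>z$.

Theorem 3.1(a) now gives $R\ge t_\star$. We have $t_\star>-1$, since $\theta<(\pi+\varphi)/2$. Theorem 3.1(b), with $t=\lfloor t_\star\rfloor+2$ and $k$ large, gives $R\le t_\star+2$. The cold-start bounds follow in the same way from Theorem 4.1 with $p_1=1$.

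Next, $d\theta/d\varphi=\operatorname{Re}\,(1-\rho e^{-i\varphi})^{-1}\le1/(1-\rho)$, and $\theta=0$ at $\varphi=0$. Hence

$$R_{\rm cold}-R\le\frac{2\theta}\varphi\le\frac2{1-\rho}\le\frac4s .$$

The asymptotic formula for $t_\star$ follows from $\varphi=\sqrt\varepsilon(1+O(\varepsilon))$ and $\cos\varphi=1-\varepsilon/2$. ∎

## B Proofs of the Lower Bounds

We use the following standard facts; see [24] for the norm estimates.

**Fact B.1.**

1. If linear functionals of a standard Gaussian vector are measured adaptively, then, given the answers, its component orthogonal to those functionals is still standard Gaussian.
2. The compression of $W$ to a fixed $d$-dimensional subspace has norm at most $2\sqrt{d/n}+\eta$, except with probability $2e^{-\eta^2n/4}$. In particular, $\mathbb E\|W\|^2\le C$.
3. A $d_1\times d_2$ matrix with independent $N(0,1/n)$ entries has norm at most $\sqrt{d_1/n}+\sqrt{d_2/n}+\eta$, except with probability $e^{-\eta^2n/2}$.
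4. The norm of a centered Gaussian vector with covariance at most $I/n$ is within $\eta$ of its mean, except with probability $2e^{-\eta^2n/2}$.

By conditioning on its seed, we may assume that the solver is deterministic. Given its output $X$, sample a unit eigenvector $x$ of $X$ with probability equal to its eigenvalue divided by $n$. Then

$$\mathbb E\,x^\top Wx=\mathbb E\langle W,X\rangle/n .$$

We treat $x$ as the query in an extra round $T+1$, with $p_{T+1}=1$.

### B.1 Typical Rounds

Let $K_0\subseteq\operatorname{range}P_0$ be a subspace for which $W_0K_0$ has already been measured by adaptive queries. Let $K_\tau$ be the span of $K_0$ and all queries through round $\tau$, and let $\Pi_\tau$ be its projector. In round $\tau$ we measure $W_\tau K_\tau$, which includes the solver's answer.

Write $y\in K_\tau$ as $y'+y''$, where $y'\in K_{\tau-1}$ and $y''\perp K_{\tau-1}$. Define

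$$G_\tau y:=(P_\tau-P_{\tau-1})Wy'+(P_\tau-\Pi_\tau)Wy'',$$

$$\mathcal F_\tau:=K_\tau+W_0K_0+\sum_{1\le\sigma<\tau}\operatorname{range}G_\sigma .$$

The space $\mathcal F_\tau$ is determined before the measurement in round $\tau$. Call that round *$\eta$-typical* if the following three conditions hold.

- (T1) The compression of $W$ to $K_\tau\ominus K_{\tau-1}$ has norm at most $\eta$.
- (T2) The projection of $G_\tau$ onto $\mathcal F_\tau$ has norm at most $\eta$.
- (T3) For all $y\in K_\tau$, we have $\|G_\tau y\|\le(\delta_\tau\|y'\|^2+p_\tau\|y''\|^2)^{1/2}+\eta\|y\|$.

**Lemma B.2.** *There is an absolute constant $c_0>0$ with the following property. If $0<\eta\le1$ and $\dim\mathcal F_\tau\le c_0\eta^3n$, then, given the past, round $\tau$ is $\eta$-typical except with probability $Ce^{-c\eta^2n}$.*

*Proof.* The past measurements span the functionals $u^\top Wv$ with $u\in K_{\tau-1}$ and $v\in\operatorname{range}P_{\tau-1}$. Consider two further blocks of $W$:

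- the block between $K_{\tau-1}$ and $\operatorname{range}(P_\tau-P_{\tau-1})$;
- the compression to $\operatorname{range}P_\tau\ominus K_{\tau-1}$.

In the Frobenius inner product, these blocks are orthogonal to each other and to the past measurements. By Fact B.1(1), they are conditionally independent and have their unconditioned laws. Condition (T1) follows from Fact B.1(2).

Choose an orthonormal basis of $K_\tau$ that extends one of $K_{\tau-1}$. In this basis $G_\tau$ has independent centered Gaussian columns, with covariances $(P_\tau-P_{\tau-1})/n$ or $(P_\tau-\Pi_\tau)/n$. Apply Fact B.1(3) to these two groups of columns. This gives (T2) and also $\|G_\tau\|\le C$, with the required probability.

For a fixed unit vector $y$, Fact B.1(4) gives (T3) with $\eta/2$ in place of $\eta$. Take a union bound over a $c\eta$-net of the unit sphere of $K_\tau$. Its size is at most $(C/\eta)^{\dim K_\tau}\le e^{Cc_0\eta^2n}$, which is small enough when $c_0$ is small. The bound $\|G_\tau\|\le C$ extends (T3) from the net to the sphere. ∎

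Decompose the sampled vector as $x=x_0+\dots+x_{T+1}$, where $x_0\in K_0$ and $x_\tau\in K_\tau\ominus K_{\tau-1}$. Put

$$a_\tau=\|x_\tau\|^2,\qquad \nu_\tau=p_\tau a_\tau+\delta_\tau\sum_{\sigma=0}^{\tau-1}a_\sigma,\qquad r_0=(P_0-\Pi_0)Wx_0 .$$

**Lemma B.3.** *If all rounds are $\eta$-typical and $m_0\ge\dots\ge m_T>0$, then*

$$x^\top Wx\le\Big[x_0^\top Wx_0+m_0\|r_0\|^2+\frac{a_1}{m_0}\Big]+\sum_{\tau=1}^T\Big(\frac{a_{\tau+1}}{m_\tau}+m_\tau\nu_\tau\Big)+5T\eta .$$

*If $K_0=\{0\}$, the bracket can be omitted.*

*Proof.* Use the identity $I-\Pi_\tau=(P_\tau-\Pi_\tau)+\sum_{\sigma>\tau}(P_\sigma-P_{\sigma-1})$ to regroup the off-diagonal terms. This gives

$$x^\top Wx=\sum_{\tau=0}^{T+1}x_\tau^\top Wx_\tau+2\langle x,r_0\rangle+2\sum_{\tau=1}^T\langle x,G_\tau\Pi_\tau x\rangle .$$

By (T1), the diagonal terms with $\tau\ge1$ sum to at most $\eta$.

For $\tau\ge1$, let $r_\tau$ be the component of $G_\tau\Pi_\tau x$ orthogonal to $\mathcal F_\tau$. By (T2), replacing $G_\tau\Pi_\tau x$ with $r_\tau$ costs at most $2\eta$ per round. By (T3), $\|r_\tau\|\le\sqrt{\nu_\tau}+\eta$.

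The vectors $r_0,\dots,r_T$ are mutually orthogonal, and $r_\tau\perp K_\tau$. Let $\beta_\tau$ be the squared length of the projection of $x$ onto $r_\tau$. Bessel's inequality gives

$$\sum_{\sigma=\tau}^T\beta_\sigma\le\|(I-\Pi_\tau)x\|^2=\sum_{\sigma=\tau}^Ta_{\sigma+1}\qquad(0\le\tau\le T).$$

Since $1/m_\tau$ is nondecreasing, summation by parts yields

$$\sum_{\tau=0}^T\frac{\beta_\tau}{m_\tau}\le\sum_{\tau=0}^T\frac{a_{\tau+1}}{m_\tau}.$$

Finally,

$$2\langle x,r_0\rangle\le\frac{\beta_0}{m_0}+m_0\|r_0\|^2,\qquad 2\langle x,r_\tau\rangle\le\frac{\beta_\tau}{m_\tau}+m_\tau\nu_\tau+2\eta\quad(\tau\ge1).$$

Adding these inequalities proves the claim. If $K_0=\{0\}$, then $x_0=r_0=0$ and we may let $m_0\to\infty$. ∎

### B.2 Proof of Theorem 4.1(a)

Take $K_0=\{0\}$, so that $\dim\mathcal F_\tau\le(T+1)^2w$. Choose $\eta=C(T^2w/n)^{1/3}$. We may assume that $T\eta\le1$ and that $n$ is large, since otherwise the claim follows from $\mathbb E\|W\|\le C$.

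By Lemma B.2, all rounds are typical except with probability at most $1/n$. On that event, Lemmas B.3 and A.1 give

$$x^\top Wx\le2-g(p)+5T\eta .$$

By Cauchy–Schwarz, the exceptional event contributes at most $C/\sqrt n$ to the expectation. ∎

### B.3 Proof of Theorem 3.1(a)

Set

$$\eta=C_1\Big(\frac{t(b+n)w}{n^2}\Big)^{1/6},\qquad L=\lceil\eta^{-1/2}\rceil,$$

where $C_1$ is a large absolute constant. We prove the bound with error $C(\sqrt\eta+t\eta)$, which implies the stated one. As before, we may assume that $n$ is large and $\eta$ is small. Extend the solver arbitrarily so that it is defined for every $b$-bit string and every sequence of answers.

Let $\kappa=c_1\eta^2n$ for a small absolute constant $c_1$, and put

$$M=\lceil2b/\kappa\rceil+2,\qquad N=nM .$$

Keep one matrix $W_0$, and draw $N$ independent copies $\omega_1,\dots,\omega_N$ of all the remaining randomness. Each copy consists of the new entries of $W$ and the seed used to sample $x$. It defines a matrix $W^{(j)}$ and a sampled output $x^{(j)}$. All these runs use the same warm start, and each has the law of the actual run.

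**Step 1: Probes.** A *state* is a subspace $U\subseteq\operatorname{range}P_0$ together with the measured products $W_0U$. There are two kinds of probe.

A *run probe* is specified by an index $j$ that has not been used before. It executes the solver on $W^{(j)}$ with a given string $\xi\in\{0,1\}^b$, taking $K_0=U$. It *fails* if some round is not $\eta$-typical. Applying the probe enlarges $U$ by the $P_0$-projections of its queries. Its outcome is determined by $\xi$, the new state and $\omega_j$.

A *chain probe* is specified by a point $u$ of an $\eta$-net of the unit sphere of $U$. The net has at most $(3/\eta)^{\dim U}$ points and is fixed as a function of the state. Let $\beta$ be the length of the component of $W_0u$ orthogonal to $U$. If $\beta=0$, the probe passes. Otherwise let $v_1$ be the unit vector along that component.

For $i=1,\dots,L$, the chain probe queries $v_i$. Let $\gamma_iv_{i+1}$, with $\gamma_i\ge0$ and $\|v_{i+1}\|=1$, be the component of $W_0v_i$ orthogonal to $U,v_1,\dots,v_i$. The probe *fails* if

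$$|v_i^\top W_0v_i|>\eta\quad\text{or}\quad\gamma_i<\rho-\eta\qquad\text{for some }i .$$

Applying it adds $v_1,\dots,v_L$ to $U$.

Each probe adds at most $q=(t+1)w+L$ dimensions. Only $\delta_1$ is nonzero, so $\operatorname{rank}G_\tau\le w$ for $\tau\ge2$. During any $M$ probes starting from $U=\{0\}$, all the spaces $U$ and $\mathcal F_\tau$ therefore have dimension at most

$$3Mq\le C\,\frac{b+n}{\eta^2n}\cdot\frac{tw}{\eta}\le c_0\eta^3n .$$

Here $c_0$ can be made as small as we wish by increasing $C_1$.

**Step 2: Few probes can fail.** Fix $\xi$ and a sequence of $M$ probe labels, independently of the matrices. Given the seeds already used, the earlier probes are adaptive measurements of $W_0$. The seed of a new run probe is independent of them. Lemma B.2 therefore applies to each run probe.

For a chain probe, $v_i^\top W_0v_i$ is conditionally $N(0,2/n)$. Also, $n\gamma_i^2$ is conditionally chi-squared with at least $\rho^2n-c_0\eta^3n$ degrees of freedom, where $\rho^2\ge1/2$.

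Thus every probe fails with conditional probability at most $e^{-\kappa}$, provided $c_1$ is small. We used $\eta^2n\ge n^{2/3}$ to absorb the union bounds over rounds and chain steps.

At each stage the number of labels is at most

$$N+(3/\eta)^{c_0\eta^3n}\le e^{\kappa/2}.$$

Take a union bound over all strings and all label sequences. The probability that some string admits $M$ successive failing probes is at most

$$2^be^{\kappa M/2}e^{-\kappa M}\le e^{-\kappa}.$$

Now use the actual warm start $\xi$. Begin with $U=\{0\}$, and apply a failing probe whenever one exists. Except with probability $e^{-\kappa}$, this procedure stops after fewer than $M$ steps. At the final state, every chain probe passes, and all but at most $M$ of the $N$ runs have only typical rounds.

We also work on the event $\|W_0\|\le2\rho+\eta$, which fails with probability at most $2e^{-\eta^2n/4}$.

**Step 3: An inequality on $U$.** We claim that every $u\in U$ satisfies

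$$u^\top W_0u+\frac1\rho\|(I-\Pi_U)W_0u\|^2\le(2\rho+C\sqrt\eta)\|u\|^2, \tag{5}$$

where $\Pi_U$ is the projector onto $U$.

First let $u$ be a net point. The case $\beta=0$ is immediate. Otherwise put

$$y=u+\sum_{i=1}^Lc_iv_i,\qquad c_i=\frac\beta\rho\cdot\frac{L+1-i}L .$$

The matrix $W_0$ is tridiagonal on the orthonormal sequence $u,v_1,\dots,v_L$. Since the chain probe passes,

$$y^\top W_0y\ge u^\top W_0u+\frac{2\beta^2}\rho+2\rho\sum_{i<L}c_ic_{i+1}-3\eta\sum_ic_i^2 .$$

On the other hand, $y^\top W_0y\le(2\rho+\eta)(1+\sum_ic_i^2)$. The coefficients satisfy

$$2\sum_ic_i^2-2\sum_{i<L}c_ic_{i+1}=\frac{\beta^2}{\rho^2}\Big(1+\frac1L\Big),\qquad \sum_ic_i^2\le CL .$$

Combining these relations gives

$$u^\top W_0u+\beta^2/\rho\le2\rho+C(1/L+\eta L)\le2\rho+C\sqrt\eta .$$

The left side of (5) is $C$-Lipschitz on the unit sphere and homogeneous of degree two. This proves (5) on all of $U$.

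**Step 4: Averaging over the runs.** Consider a run whose rounds are all typical. In that run, $\nu_1=a_1+sa_0$ and $\nu_\tau=a_\tau$ for $\tau\ge2$. Apply Lemma B.3 with the coefficients of Lemma A.2. Since $m_0\le1/\rho$, inequality (5) gives

$$\begin{aligned}
x^\top Wx&\le(2\rho+sm_1)a_0+\sum_{\sigma=1}^{t+1}\Big(\frac1{m_{\sigma-1}}+m_\sigma\Big)a_\sigma+C(\sqrt\eta+t\eta)\\
&=\lambda_t+C(\sqrt\eta+t\eta).
\end{aligned}$$

A uniformly chosen run satisfies this inequality except with probability at most

$$M/N+e^{-\kappa}+2e^{-\eta^2n/4}\le2/n .$$

That run has the law of the actual run. The exceptional event contributes at most $C/\sqrt n$ to the expectation, and the theorem follows. ∎

## C Proofs of the Upper Bounds

We compute with the standard operator model for a Gaussian matrix and deterministic projectors. Let

$$\mathcal H=\bigoplus_{j\ge1}L^2[0,1]^{\otimes j},$$

and let $e$ be the constant function $1$ in the first summand. Define the isometry $\ell v=1\otimes v$. Its adjoint integrates out the first tensor factor and vanishes on the first summand.

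Let $\mathsf P_\tau$ multiply the first factor by the indicator of $[0,p_\tau]$, and put $\mathsf W=\ell+\ell^*$. Then $\ell^*\mathsf P_\tau\ell=p_\tau I$.

**Fact C.1** ([21]; [1, Chapter 5]). *For every fixed noncommutative polynomial $\Phi$, in probability,*

$$\frac1n\operatorname{tr}\Phi(W,P_0,\dots,P_T)\longrightarrow\langle e,\Phi(\mathsf W,\mathsf P_0,\dots,\mathsf P_T)e\rangle .$$

This is asymptotic freeness. For a monomial, the limit is the sum over the noncrossing pairings in Wick's formula.

Both algorithms compute a matrix $V=\Phi(W,P_0,\dots,P_T)\Omega$. We associate with it the vector $v=\Phi(\mathsf W,\mathsf P_0,\dots,\mathsf P_T)e$. Call each nonempty group of vertices that arrive together a *class*. Write $f_i$ for the fraction of vertices in class $i$, and $\mathsf E_i$ for its projector on $\mathcal H$.

**Lemma C.2.** *Suppose $\|v\|=1$. Put*

$$\gamma=2-\langle v,\mathsf Wv\rangle,\qquad \sigma_i=\frac{\|\mathsf E_iv\|}{\sqrt{f_i}},\qquad \Delta^2=\sum_if_i(\sigma_i-1)^2 .$$

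*Then $\Delta^2\le\gamma$, and*

$$\limsup_{n\to\infty}\mathbb E\operatorname{gap}(\widehat V\widehat V^\top)\le\big(\sqrt\gamma+2\Delta+3/\sqrt k\big)^2 .$$

*Proof.* We have $\|v-\ell v\|^2=\gamma$ and $\|\mathsf E_i\ell v\|=\sqrt{f_i}$. Applying the reverse triangle inequality within each class gives $\Delta^2\le\gamma$.

Let $V^{(i)}$ consist of the rows in class $i$. Fact C.1 and concentration of Gaussian quadratic forms give, in probability,

$$\frac{V^{(i)\top}V^{(i)}}{f_in}\to\frac{\sigma_i^2}kI_k,\qquad \frac{\|V\|_F^2}n\to1,\qquad \frac{\langle W,VV^\top\rangle}n\to2-\gamma .$$

The law of $V^{(i)}$ is invariant under orthogonal transformations on the left. It is therefore a uniform orthonormal frame times $(V^{(i)\top}V^{(i)})^{1/2}$. Representing the frame by a normalized Gaussian matrix shows that the average row length tends to $\sigma_i\mathbb E\chi$, where $k\chi^2$ is chi-squared with $k$ degrees of freedom.

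Now $1-\mathbb E\chi=\mathbb E(\chi-1)^2/2\le1/k$ and $\sum_if_i\sigma_i\le1$. Hence

$$\|V-\widehat V\|_F^2/n\le\Delta^2+2/k+o(1)$$

in probability.

Let $H=\|W\|I-W\succeq0$. Since $\|W\|\to2$, we have $\|H\|\le4+o(1)$. The inequality

$$\|H^{1/2}\widehat V\|_F\le\|H^{1/2}V\|_F+\|H\|^{1/2}\|V-\widehat V\|_F$$

then proves the bound in probability. It also holds in expectation, because $|\operatorname{gap}|\le2+\|W\|$ is uniformly integrable. ∎

The proof is unaffected by an $o(\sqrt n)$ perturbation of $V$ in Frobenius norm. Indeed, $\|V-\widehat V\|_F$ is the distance from $V$ to the set of matrices with unit rows. Storing $Q_0$ to $O(\log n)$ bits per entry is therefore sufficient.

### C.1 Proof of Theorem 3.1(b)

Let $\phi=\mathbf 1_{[0,\rho^2]}/\rho$. By induction, $Z_j$ corresponds to $\phi^{\otimes(j+1)}$. Hence $Q_0$ corresponds to a unit vector $q_0$ with

$$\langle q_0,\mathsf Wq_0\rangle=2\rho\cos\frac\pi{L+1}\ge2\rho-\frac{\pi^2}k .$$

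Every tensor factor of $q_0$ is supported on the old vertices. The remaining blocks therefore correspond to

$$q_1=(I-\mathsf P_0)\ell q_0/\sqrt s,\qquad q_j=\ell^{j-1}q_1 .$$

In $q_j$, factor number $j$ is supported on the new vertices, and every later factor is supported on the old ones. This shows that $q_0,q_1,\dots$ are orthonormal, and that the vectors $(I-\mathsf P_0)q_j$ with $j\ge1$ are orthogonal. We also have

$$\mathsf Wq_1=\sqrt s\,q_0+q_2,\qquad \mathsf Wq_j=q_{j-1}+q_{j+1}\quad(j\ge2).$$

Thus $v=h_0(\rho q_0+\sqrt s\,q_1)+\sum_{j\ge2}h_{j-1}q_j$ is a unit vector, and

$$\|(I-\mathsf P_0)v\|^2=sh_0^2+s\sum_{j\ge1}h_j^2=s .$$

So $\Delta=0$. With $h_t=0$, the value of $v$ satisfies

$$\begin{aligned}
\langle v,\mathsf Wv\rangle&\ge(2\rho^3+2\rho s)h_0^2+2\sqrt s\,h_0h_1+2\sum_{j=1}^{t-1}h_jh_{j+1}-\frac{\pi^2}k\\
&=\lambda_{t-1}-\frac{\pi^2}k .
\end{aligned}$$

Lemma C.2 and $\pi+3<7$ complete the proof. ∎

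### C.2 Proof of Theorem 4.1(b)

Let $v_\tau,f_\tau,o_\tau\in\mathcal H$ correspond to $V_\tau,F_\tau,O_\tau$. The identity $\ell^*\mathsf P_\tau\ell=p_\tau I$ gives, by induction,

$$\mathsf P_\tau v_\tau=v_\tau,\qquad \mathsf P_\tau o_\tau=o_\tau=\ell^*v_\tau,\qquad f_\tau=\mathsf P_\tau\ell v_\tau .$$

Put $a_\tau=\|v_\tau-v_{\tau-1}\|^2$. Suppose the increments of $v$ are orthogonal through index $\tau$. Then

$$\langle f_\sigma,f_{\sigma'}\rangle=p_\sigma A_\sigma\qquad(\sigma\le\sigma'\le\tau).$$

The increments of $f$ through index $\tau$ are therefore orthogonal, with squared norms $\nu_\sigma$. They are also orthogonal to $v_1$, which lies in the first summand of $\mathcal H$. This extends the orthogonality of the increments of $v$ to index $\tau+1$, and gives $a_{\tau+1}=m_\tau^2\nu_\tau$.

For $v=v_{T+1}$, we have $\langle f_\tau,\ell v\rangle=p_\tau A_\tau$ and $\langle v_1,\ell v\rangle=0$. By (2),

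$$\langle v,\mathsf Wv\rangle=2\sum_{\tau=1}^Tm_\tau\nu_\tau=(2-g(p))\|v\|^2 .$$

Row normalization is unchanged by scaling, so we may apply Lemma C.2 to $v/\|v\|$ with $\gamma=g(p)$. In general $\Delta\le\sqrt{g(p)}$. If $p_1=1$, there is only one class and $\Delta=0$. ∎

## D Proof of Theorem 4.2

Set $\nu_0=0$, $\nu_{T+1}=a_{T+1}$ and $a_{T+2}=0$. The objective in (1) is then $\sum_{\tau=0}^{T+1}e_\tau^2$, where

$$e_\tau=\sqrt{\nu_\tau}-\sqrt{a_{\tau+1}} .$$

Write $r=T+1-\tau$. Batches arrive at $r=t,2t,\dots$, and $1-p_\tau\le sr/t$.

### D.1 Lower Bound

Let $a$ be a minimizer and put $g=g(p)$. Let $K=It$, where $I\ge1$ is an integer with $s(I-1)K\le1/2$.

For $r\le K$, we have $1-p_\tau\le s(I-1)\le1/2$ and

$$\sqrt{a_\tau}\le p_\tau^{-1/2}\big(\sqrt{a_{\tau+1}}+|e_\tau|\big).$$

The product of the factors $p_\tau^{-1/2}$ in this range is at most $e^{s(I-1)K}\le e$. Iterating and applying Cauchy–Schwarz gives $a_\tau\le e^2(K+1)g$. Summing over $r\le K$, we obtain the alternative

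$$g\ge\frac1{60K^2}\qquad\text{or}\qquad A_{\tau-1}\ge\frac12\ \text{ whenever }r\le K . \tag{6}$$

First take $I=1$. In the second case of (6), the last arrival has $\nu_\tau\ge s/2$. Since $\nu_\sigma=a_\sigma$ at all later times,

$$\sqrt{\nu_\tau}\le\sum_{\sigma\ge\tau}|e_\sigma|\le\sqrt{(t+1)g}.$$

Thus $g\ge c\min\{t^{-2},s/t\}$. This proves the lower bound when $st$ is at least any fixed constant.

For small $st$, take $I=\lfloor(st)^{-1/4}\rfloor$. The first case of (6) gives $g\ge(s/t)(st)^{-1/2}/60$, which suffices.

In the second case, define

$$\mu_r=\Big(\frac1{r+1}-\frac1{K+1}\Big)_+ .$$

Then $\mu_{r+1}/(1-\mu_{r+1})\le\mu_r$. The arithmetic–geometric mean inequality gives

$$e_\tau^2\ge\mu_r\nu_\tau-\frac{\mu_r}{1-\mu_r}a_{\tau+1}.$$

Sum over $\tau$ and substitute $\nu_\tau=p_\tau a_\tau+\delta_\tau A_{\tau-1}$. Apart from the terms containing $\delta_\tau$, the coefficient of $a_\tau$ is at least $-(1-p_\tau)\mu_r\ge-s/t$. Therefore

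$$g\ge-\frac st+\frac s2\sum_{i=1}^I\mu_{it}\ge\frac st\Big(\frac14\log I-\frac32\Big).$$

For sufficiently small $st$, this is at least $c(s/t)\log(1+1/(st))$.

### D.2 Upper Bound

If $st\ge1/4$, support $a$ on the last $t+1$ indices and use the leading sine vector of a path. This gives $g\le\pi^2/t^2$, as required.

Otherwise set $I=\lfloor(4st)^{-1/2}\rfloor$ and $K=It$. Set $a$ to zero before the last $2K+1$ indices, and renumber those indices $j=1,\dots,2K+1$. With $h_j=\min\{j,\,2K+2-j\}$, define

$$a_j=h_j^2u_j,\qquad u_1=1,\qquad u_{j+1}=u_j+\delta_jA_{j-1}/h_j^2 .$$

The objective in (1) is homogeneous, so we normalize at the end. Note that

$$\sum_j\delta_jh_j\le2Is(K+1)\le1 .$$

For $j\le K+1$, we have $A_{j-1}\le j^3u_j$. Hence $u_{j+1}\le(1+\delta_jh_j)u_j$, and so $u_j\le e$ for $j\le K+2$.

For $i>K+1$, we have $\sum_{j>i}h_j^2\le h_i^3$. It follows that

$$A_j\le e\sum_ih_i^2+\sum_{K+1<i<j}\delta_ih_iA_{i-1}.$$

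The discrete Gronwall inequality, together with $u_j\ge1$, gives

$$K^3/3\le A_{2K+1}\le CK^3 .$$

Consequently,

$$\sum_{j=1}^{2K+2}u_j\le CK+CK^3\sum_{i>K+1}\frac{\delta_i}{h_i}\le CK+CK^3\,\frac st\log(eI).$$

Finally, $\nu_j=h_j^2u_{j+1}-(1-p_j)a_j$ and $|h_{j+1}-h_j|=1$. Since $1-p_j\le2sI$ in this range,

$$|e_j|\le\sqrt{u_{j+1}}+2sI\sqrt{a_j}\qquad(0\le j\le2K+1),$$

where $a_0=0$. Square, sum, and divide by $A_{2K+1}$ to obtain

$$g\le C\Big(\frac1{K^2}+\frac st\log(eI)+s^2I^2\Big)\le C\,\frac st\log\Big(1+\frac1{st}\Big).\qquad∎$$
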